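# WEAK STABILITY AND RANDOM STABILIZATION OF LOOP-FREE MATRIX PROGRAMS, WITH APPLICATION TO EQUALITY CONSTRAINED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The null space method for the equality constrained least squares (LSE) problem is one of many algorithms that consist of a fixed sequence of matrix sums, products, transpositions, pseudo-inverses and orthogonal basis computations. We analyse all such programs at once, assuming that the individual steps are implemented stably. The error is at most $(N\kappa)^c u$ whenever this quantity is at most 1. Here $N$ is the largest dimension, $u$ is the unit roundoff, $\kappa$ bounds the norm of the data and the reciprocal of their distance from a drop in rank, and $c$ is independent of the dimensions and the data. An LSE program that is valid for all well posed problems is therefore automatically weakly stable. For arbitrary data of norm at most 1, a random perturbation of size $\epsilon$ and $O(\log(N/\epsilon))$ bits give any program with nonzero output a mixed forward/backward error of at most $\epsilon$, with probability at least $1-\epsilon$. The main tool is a dimension-free lower bound for the smallest nonzero singular value of any matrix that a program forms. The exponent $c$ is not explicit and can be exponential in the length of the program.

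*Key words:* Constrained least squares problem, rounding error analysis, weak stability, distance to ill-posedness, pseudo-inverse, Łojasiewicz inequality, smoothed analysis

*AMS subject classification:* 65G50, 65F20, 65F35, 14P10

## 1 The LSE problem and its algorithms.

Given $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times n}$ with $m+p\ge n\ge p$, the LSE problem is

$$\min\{\|b-Ax\|_2 : Bx=d\}. \tag{1.1}$$

We call the data *well posed* if

$$\sigma_{\rm LSE}=\min\Big\{\sigma_p(B),\ \sigma_n\Big(\begin{bmatrix}A\\ B\end{bmatrix}\Big)\Big\}>0, \tag{1.2}$$

where $\sigma_j$ denotes the $j$th largest singular value. The solution is then unique, and $\sigma_{\rm LSE}$ is the distance to the nearest data that are not well posed. The null space method finds an orthogonal matrix $[Q_1\ Q_2]$ with $\operatorname{range}(Q_1)=\operatorname{range}(B^T)$ and evaluates

$$y_1=(BQ_1)^{+}d,\qquad y_2=(AQ_2)^+(b-AQ_1y_1),\qquad x=Q_1y_1+Q_2y_2. \tag{1.3}$$

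Cox and Higham [11] proved that three arrangements of (1.3) are stable in a mixed forward/backward sense. Two of them needed separate proofs, and an earlier analysis of one [17] had contained a superfluous condition number. There are many other ways to solve (1.1), such as solving the augmented system, eliminating variables from that system, or evaluating

$$x=B^+d+\big(A(I-B^+B)\big)^+(b-AB^+d). \tag{1.4}$$

Generalized, indefinite and multilevel least squares problems offer a similar choice, and each algorithm is customarily analysed on its own. We ask how much stability follows merely from the fact that an algorithm is correct in exact arithmetic.

We give two answers for the loop-free matrix programs of Section 2, under the error model of Section 3. First, the error is bounded by $u$ times a fixed power of the dimension, the norm of the data, and the reciprocal distance to the data at which the *exact* program meets a drop in rank, provided that this bound is at most 1 (Theorem 5.1). If ranks drop only at ill posed data, the program is thus weakly stable in the sense of Bunch [7]: it solves problems that are far from ill posed accurately, and it has no exponential growth factor.

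Second, the dependence on that distance can be removed. If data of norm at most 1 are perturbed randomly by $\epsilon$ and the word length is a suitable constant multiple of $\log(N/\epsilon)$, then every program with nonzero output is stable in the mixed sense with high probability (Theorem 5.4). One perturbation of each input serves for all its occurrences, and it preserves symmetry.

The difficulty lies in the intermediate matrices, in which an input may occur many times. If such a matrix has a tiny singular value then it is close to a matrix of lower rank, but that matrix need not arise from any nearby data. In a fixed dimension, real algebraic geometry relates the singular value to the distance in the data by a power law. The constants could, however, deteriorate exponentially with the dimension, as they do for triangular matrices. Our central result, Theorem 4.3, shows that for the programs considered here they do not depend on the dimension at all.

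Demmel [13] related condition numbers to the distance from ill-posedness for several particular problems. Demmel, Dumitriu and Holtz [15] advocated error bounds containing a power of the condition number, and Beltrán, Noferini and Vannieuwenhoven [4] gave conditions under which stable algorithms can be composed stably. Perturbing at random and then solving the perturbed problem accurately is the strategy of Banks et al. [2], which builds on smoothed analysis [22].

The closest results on singular values come from random matrix theory. Polynomial lower bounds on the least singular value were proved for quadratic polynomials in Ginibre matrices by Cook, Guionnet and Husson [10], and for shifted polynomials of any degree by Han [18]. Han [19] and Collins et al. [9] treat models with adjoints or Hermitian variables. These are probabilistic statements about square random matrices. Theorem 4.3 is deterministic, allows arbitrary rectangular dimensions, and covers matrices that are rank deficient for all data, such as $A(I-B^+B)$ in (1.4) when $m\ge n$. We know of no earlier bound of this kind.

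Section 2 defines the programs. Section 3 bounds their rounding errors in terms of the norms of the intermediate matrices, and Section 4 bounds these norms. The two analyses are combined in Section 5, where we also treat eigenvalues. Section 6 gives examples that limit possible improvements.

## 2 Matrix programs.

Dimensions are specified by finitely many *labels*, such as $m$, $n$ and $p$, which may be given any positive integer values. One distinguished label always has the value 1. The data $X=(X_1,\dots,X_g)$ are real matrices, each with a row label and a column label, so vectors and scalars are included. An input whose two labels coincide may be declared symmetric or skew-symmetric, and all perturbations respect this declaration. We write $\|X\|_F^2=\sum_k\|X_k\|_F^2$ and measure distances in this norm. The larger of 2 and the greatest value of these labels is denoted by $N$.

The rows and columns of all other matrices are partitioned into labelled blocks. A *program* is a finite list of steps, independent of the values of the labels. Each step has one of the following forms, its operands being inputs or earlier results.

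(i) Form a constant block matrix. Each block with equal row and column labels is a fixed real multiple of $I$, and the other blocks are zero.

(ii) Form $Y^T$, $Y_1+Y_2$, $Y_1Y_2$ or $\zeta Y$. The labels must conform, and $\zeta$ is a scalar, that is, a matrix with the distinguished label on both sides.

(iii) Form the pseudo-inverse $Y^+$.

(iv) Form $Q_1$ and $Q_2$ such that $[Q_1\ Q_2]$ is orthogonal and $\operatorname{range}(Q_1)=\operatorname{range}(Y)$. The columns of $Q_1$ and $Q_2$ receive two new labels, whose values may be zero.

One result, which must carry only original labels, is the output $F(X)$. Block matrices are assembled and taken apart by (i) and (ii), while (iii) covers linear systems and least squares problems. Operations on individual entries, such as taking a triangular part, are not allowed.

Fix the values of the original labels and let $\Omega_0$ be the space of all data. If step $j$ is of type (iii) or (iv), the *generic rank* of its operand is the largest rank that the operand attains on $\Omega_{j-1}$, and $\Omega_j$ is the subset on which this rank is attained. For other steps $\Omega_j=\Omega_{j-1}$. We denote the last of these sets by $\Omega$ and its complement by $\Sigma$. For both (1.3) and (1.4), $\Sigma$ is the set of data violating (1.2). We define

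$$\kappa(X)=\max\Big\{2,\ \max_k\|X_k\|_2,\ \frac1{\operatorname{dist}(X,\Sigma)}\Big\}, \tag{2.1}$$

the last term being zero if $\Sigma$ is empty.

Throughout, $c,c_1,c_2,\dots$ denote constants that depend only on the program and, where relevant, on the constant $c_0$ of the error model. They never depend on the dimensions or the data. Since $N\ge2$ and $\kappa\ge2$, constant factors can be absorbed into exponents.

Our first lemma shows, in particular, that the choice of bases in (iv) affects neither $\Sigma$ nor $F$.

LEMMA 2.1. *For every program there is a program without steps of type* (iv) *that has the same set $\Sigma$ and the same output. For each matrix $Z$ of the first program the second forms a matrix $Z^\#$ with the same nonzero singular values. For each operand $Y$ of a step of type* (iii) *or* (iv) *it also forms $(Y^\#)^+$.*

PROOF. We attach to each label $\alpha$ a matrix $J_\alpha$ with orthonormal columns whose rows carry only original labels, taking $J_\alpha=I$ for an original label. To a list of labels we attach the corresponding block diagonal matrix. Put $Z^\#=J_{\rm row}ZJ_{\rm col}^T$ and $\Pi_\alpha=J_\alpha J_\alpha^T$.

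The map $Z\mapsto Z^\#$ commutes with the operations (ii) and (iii). For a constant $Z$, the matrix $Z^\#$ is assembled from multiples of the $\Pi_\alpha$. In a step of type (iv) with new labels $\alpha_1,\alpha_2$, define $J_{\alpha_i}=J_{\rm row}Q_i$. Then

$$Q_1^\#=\Pi_{\alpha_1}=Y^\#(Y^\#)^+,\qquad Q_2^\#=\Pi_{\alpha_2}=J_{\rm row}J_{\rm row}^T-\Pi_{\alpha_1}.$$

By induction, all the $Z^\#$ and $\Pi_\alpha$ are obtained by steps (i)–(iii). Only the matrices $Y^\#$ are pseudo-inverted, they have the same ranks as the $Y$, and $F^\#=F$. □

LEMMA 2.2. *In a program without steps of type* (iv)*, $\Sigma$ is the zero set of a nonzero polynomial $q$ of degree at most $N^c$. On $\Omega$ each matrix of the program equals $P(X)/\omega(X)$, where $\omega$ and the entries of $P$ are polynomials of degree at most $N^c$ and $\omega$ has no zero in $\Omega$.*

PROOF. We prove the corresponding statements for $\Omega_j$ by induction. Only a step $Y^+$ needs attention. Let $Y=P/\omega$ on $\Omega_{j-1}=\{q_{j-1}\ne0\}$ and let $r$ be its generic rank. Let $e_i$ be the sum of the principal $i\times i$ minors of $H=P^TP$, with $e_0=1$. Then $\Omega_j=\{q_{j-1}e_r\ne0\}$, and this set is nonempty by definition. On it the nonzero eigenvalues of $H$ are the roots of $\sum_{i=0}^r(-1)^ie_{r-i}\lambda^i$, which gives Decell's formula [12]

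$$Y^+=\frac{\omega}{e_r}\sum_{i=0}^{r-1}(-1)^ie_{r-1-i}H^iP^T.$$

Each step multiplies a bound on the degrees by $O(N)$, and the number of steps is fixed. □

Thus $\Omega$ is open and dense, and the matrices of such a program are smooth on it.

## 3 Error analysis.

We need only weak assumptions on the individual steps. Let $K\ge2$ bound the 2-norms of the inputs and of all matrices computed so far, and put $\gamma=(NK)^{c_0}u$, where $c_0$ is a constant. We assume that the following hold whenever $\gamma\le1$.

(M1) A step of type (i) or (ii) returns the exact result for its computed operands, with an error of 2-norm at most $\gamma$.

(M2) A step of type (iii) or (iv) with computed operand $\widehat Y$ acts on a matrix $Y_*$ obtained by truncating the singular value decomposition (SVD) of some $\widehat Y+\Delta Y$ with $\|\Delta Y\|_2\le\gamma$. The truncation is to the generic rank if that is known. Otherwise it discards the singular values not exceeding $u^{1/2}$. The step returns an exact result for $Y_*$ with an error of 2-norm at most $\gamma\max\{1,\|Y_*^+\|_2\}^{c_0}$, provided that this number is at most 1.

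Barring underflow and overflow, these assumptions hold for conventional matrix arithmetic and a backward stable SVD. For operands of full rank, where nothing is truncated, they also hold for Householder QR factorization with substitution [1], [21]. The model allows $Q_1$ and $Q_2$ to be applied in factored form, and a triangular solve to replace multiplication by an inverse.

For $X\in\Omega$, let $\mu(X)$ be the largest of 2, the 2-norms of the inputs and of all exact results, and the numbers $\|Y^+\|_2$ for the operands of type (iv).

THEOREM 3.1. *There is a constant $c$ such that, if $X\in\Omega$ and $(N\mu(X))^cu\le1$, the program runs to completion, every truncation is to the generic rank, and the computed output satisfies*

$$\|\widehat F-F(X)\|_2\le (N\mu(X))^cu.$$

PROOF. Write $\mu=\mu(X)$ and $M=N\mu$. We show by induction on $j$ that, for a suitable choice of bases in the exact program, the first $j$ steps have errors at most $M^{c_j}u$. At each step we may assume that $u$ is below any fixed power of $1/M$. In particular we may take $K=2\mu$. For types (i) and (ii), the errors in the operands are magnified by at most $3\mu$, and (M1) adds $\gamma$.

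Consider a step of type (iii) or (iv) whose exact operand $Y$ has rank $r$. We have $\|\widehat Y+\Delta Y-Y\|_2\le\eta$, where $\eta$ is $u$ times a fixed power of $M$. We may therefore assume that

$$\eta\le u^{1/2}\le 1/(4\mu).$$

The first $r$ singular values of $\widehat Y+\Delta Y$ are then at least $3/(4\mu)$, and the others are at most $\eta$. Under either truncation rule,

$$\operatorname{rank}(Y_*)=r,\qquad \|Y_*-Y\|_2\le2\eta,\qquad \|Y_*^+\|_2\le2\mu.$$

For matrices of equal rank, Wedin's theorem [23] gives

$$\|Y_*^+-Y^+\|_2\le2\|Y_*^+\|_2\|Y^+\|_2\|Y_*-Y\|_2\le8\mu^2\eta.$$

Together with (M2) this settles type (iii).

For type (iv), every unit vector $w\in\operatorname{range}(Y)$ is within $2\mu\eta$ of $Y_*Y^+w$. The largest principal angle $\vartheta$ between the two ranges therefore has $\sin\vartheta\le2\mu\eta$. Rotating in the principal planes gives an orthogonal $U$ that maps $\operatorname{range}(Y_*)$ onto $\operatorname{range}(Y)$, with $\|U-I\|_2=2\sin(\vartheta/2)\le3\mu\eta$. As bases in the exact program we take the images under $U$ of the exact bases for $Y_*$ in (M2). This completes the induction, and by Lemma 2.1 the choice of bases affects neither $\mu$ nor $F$. □

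Theorem 3.1 is elementary. Its usefulness depends on the size of $\mu(X)$, to which we now turn.

## 4 Perturbation theory.

Let $v_1,\dots,v_h$ be vector variables, each carrying an original label. A *Gram polynomial* is a real polynomial in those quantities $v_i^Tv_j$ and $v_i^TX_kv_j$ whose labels conform. It defines a function of $(X,v)$ for every choice of dimensions. Gradients are taken with respect to the Frobenius inner product on the data and the Euclidean inner product on the vectors.

We use two classical facts. The first is the Łojasiewicz gradient inequality: near a zero of a real polynomial $\phi$ one has $\|\nabla\phi\|\ge C|\phi|^\beta$ for some $C>0$ and $\beta<1$ [5, Section 6]. The second is that a semialgebraic function of one variable $S$ is bounded by a power of $S$ for large $S$ [6, Section 2.6]. The reduction to bounded dimension below uses a compression of the kind familiar from the theory of noncommutative polynomials [20].

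THEOREM 4.1. *For every Gram polynomial $\phi$ there is a $\theta\in(0,1]$ with the following property in all dimensions. If $R\ge2$, all $\|X_k\|_2$ and $\|v_i\|_2$ are at most $R$, and $0<|\phi(X,v)|\le R^{-1/\theta}$, then*

$$\|\nabla\phi(X,v)\|\ge|\phi(X,v)|^{1-\theta}. \tag{4.1}$$

PROOF. First fix the dimensions. For $S\ge2$ consider the points at which

$$\|X_k\|_2\le S,\qquad \|v_i\|_2\le S,\qquad \phi\ne0,\qquad \|\nabla\phi\|\le S|\phi|. \tag{4.2}$$

Let $\chi(S)$ be the smaller of 1 and the infimum of $|\phi|$ over these points. If $\chi(S)=0$, a sequence of such points converges to a zero of $\phi$. The gradient inequality then gives $S\ge C|\phi|^{\beta-1}\to\infty$, which is impossible.

So $\chi$ is positive and nonincreasing, and by the Tarski–Seidenberg theorem it is semialgebraic. Applying the second fact to $1/\chi$, we find $\theta\in(0,1]$ with $\chi(S)>S^{-1/\theta}$ for all $S\ge2$. Given a point as in the statement, take $S=|\phi|^{-\theta}\ge R$. Then $|\phi|<\chi(S)$, so the last inequality in (4.2) fails. This is (4.1).

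Now let the dimensions be arbitrary. For each label $\alpha$, of value $n_\alpha$, choose $U_\alpha$ with $\min\{n_\alpha,h\}$ orthonormal columns whose range contains all the $v_i$ labelled $\alpha$. If $X_k$ has labels $\alpha,\alpha'$ and $v_i$ has label $\alpha$, put

$$X_k^{\rm c}=U_\alpha^TX_kU_{\alpha'},\qquad v_i^{\rm c}=U_\alpha^Tv_i.$$

This compression increases no norm and preserves symmetry and skew-symmetry. Define a linear isometry $\iota$ from the small space into the large one by $E_k\mapsto U_\alpha E_kU_{\alpha'}^T$ and $f_i\mapsto U_\alpha f_i$. Each vector $v_i+U_\alpha f_i$ equals $U_\alpha(v_i^{\rm c}+f_i)$. It follows that

$$\phi\big((X,v)+\iota(E,f)\big)=\phi(X^{\rm c}+E,\ v^{\rm c}+f)\quad\text{for all }(E,f),$$

because all the arguments of the polynomial agree.

Hence compression leaves the value of $\phi$ unchanged and does not increase the norm of its gradient. It therefore suffices to prove (4.1) when all dimensions are at most $h$. There are finitely many such cases. The assertion remains true when $\theta$ is decreased, so the smallest of their values of $\theta$ will do. □

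To apply Theorem 4.1 we express bilinear forms in the matrices of a program as stationary values of Gram polynomials. This is a variational form of the usual passage from a formula to an augmented system. A vector conforming with a block matrix is regarded as a list of vector variables.

LEMMA 4.2. *Let $Z$ be an input or a result of a program without steps of type* (iv)*. There is a Gram polynomial $\Phi_Z(X,y,z,\xi)$, where $\xi$ is a list of auxiliary vectors, with the following property. In all dimensions there is a smooth map $\xi(X,y,z)$, defined for $X\in\Omega$ and all $y,z$, such that*

$$\Phi_Z=y^TZ(X)z\quad\text{and}\quad\nabla_\xi\Phi_Z=0\qquad\text{at }\xi=\xi(X,y,z). \tag{4.3}$$

*If $K\ge2$ bounds the norms of $y$, $z$, the inputs and the results up to and including $Z$, then $\|\xi(X,y,z)\|_2\le K^c$.*

PROOF. Differentiating the first identity in (4.3) and using the second gives, at the same point,

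$$\nabla_{X,y,z}\Phi_Z=\nabla_{X,y,z}\big(y^TZ(X)z\big). \tag{4.4}$$

This justifies the following substitution. Suppose a polynomial expression contains a term $s^TYt$, and the lemma holds for $Y$. We may replace the term by $\Phi_Y(X,s,t,\xi')$, with a new list $\xi'$. At $\xi'=\xi'(X,s,t)$ the value and first derivatives of the expression are unchanged, and its derivative with respect to $\xi'$ is zero. By induction it is therefore enough to write $y^TZz$ as a stationary value of a polynomial in inner products and bilinear forms of earlier matrices.

For an input or a constant, $y^TZz$ is already a Gram polynomial. For transposes and sums we use $z^TYy$ and $y^TY_1z+y^TY_2z$. For $Z=Y_1Y_2$ we use

$$y^TY_1s+t^TY_2z-t^Ts,$$

which is stationary at $s=Y_2z$, $t=Y_1^Ty$, with the required value. For $Z=\zeta Y$ we take $e\in\mathbb R^1$ and use

$$(2-e^Te)(e^T\zeta e)(y^TYz),$$

which is stationary at $e=1$.

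Finally, for $Z=Y^+$ we use

$$\Psi=y^TY^Ts+t^TY^Tz-t^TY^TYY^Ts,$$

the triple product being handled by the preceding rules. Take

$$s=(Y^+)^TY^+z,\qquad t=Y^+(Y^+)^Ty.$$

Then $Y^Ts=Y^+z$ and $Yt=(Y^+)^Ty$, so each of the three bilinear forms in $\Psi$ equals $y^TY^+z$. Moreover,

$$\nabla_s\Psi=Yy-YY^T(Y^+)^Ty=0,\qquad \nabla_t\Psi=Y^Tz-Y^TYY^+z=0.$$

Every auxiliary vector is obtained from $y$, $z$ or 1 by a bounded number of multiplications by matrices formed no later than $Z$, or by their transposes. This gives the bound on $\xi$, and smoothness follows from Lemma 2.2. □

We can now prove the central result. As in [13], a lower bound on a gradient is converted into a bound on a distance.

THEOREM 4.3. *For every program there is a constant $c$ such that, in all dimensions and for all $X\in\Omega$,*

$$\mu(X)\le\kappa(X)^c.$$

*In particular, if all $\|X_k\|_2\le2$, then every operand $Y$ of a step of type* (iii) *or* (iv) *with generic rank $r\ge1$ satisfies*

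$$\sigma_r(Y(X))\ge\min\{\tfrac12,\operatorname{dist}(X,\Sigma)\}^c.$$

PROOF. By Lemma 2.1 we may assume that there are no steps of type (iv). We show by induction that each result is bounded throughout $\Omega$ by a fixed power of $\kappa$. This is immediate except for a step $Y^+$ with generic rank $r\ge1$. For such a step put $\sigma(X)=\sigma_r(Y(X))$, a positive continuous function on $\Omega$. Let $\theta$ be given by Theorem 4.1 for the Gram polynomial

$$\phi=\big(2-\tfrac12y^Ty-\tfrac12z^Tz\big)\,\Phi_Y(X,y,z,\xi).$$

Fix $X\in\Omega$, and write $\kappa=\kappa(X)$ and $\rho=1/(2\kappa)$. The closed ball $\mathcal B$ of radius $\rho$ about $X$ lies in $\Omega$, and $\kappa(X')\le2\kappa$ for $X'\in\mathcal B$. By the induction hypothesis and Lemma 4.2, there is an $R=\kappa^{c_1}\ge2$ that bounds all $\|X_k'\|_2$ and $\|\xi(X',y,z)\|_2$ for $X'\in\mathcal B$ and unit vectors $y,z$. We will prove that

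$$\tau:=\sigma(X)^\theta\ge\min\{1/R,\ \theta\rho/2\}. \tag{4.5}$$

Since $\|Y^+\|_2=1/\sigma$, this will complete the induction.

Suppose that $\tau\le1/R$, and let $X_*$ minimize

$$\psi(X')=\sigma(X')^\theta+\tau\rho^{-2}\|X'-X\|_F^2$$

over $\mathcal B$. We have $\psi(X)=\tau$, while $\psi>\tau$ on the boundary. So $X_*$ is an interior point, and $\sigma_*=\sigma(X_*)$ satisfies $0<\sigma_*\le R^{-1/\theta}$. Choose unit vectors with

$$Y(X_*)z=\sigma_*y,\qquad Y(X_*)^Ty=\sigma_*z,$$

and let $G$ be the gradient at $X_*$ of $X'\mapsto y^TY(X')z$.

We first bound $G$ from above. The smooth function $f(X')=z^TY(X')^+y$ satisfies $f\le1/\sigma$, with equality at $X_*$. Near $X_*$, therefore, the smooth function

$$f(X')^{-\theta}+\tau\rho^{-2}\|X'-X\|_F^2 \tag{4.6}$$

is at least $\psi$, with equality at $X_*$. So it too has a local minimum there.

Differentiate $YY^+Y=Y$ at $X_*$, and multiply by $y^T$ on the left and $z$ on the right. Since $Y^+Yz=z$ and $y^TYY^+=y^T$, we obtain $2G+\sigma_*^2\nabla f=G$. Hence $\nabla(f^{-\theta})=\theta\sigma_*^{\theta-1}G$. The gradient of (4.6) vanishes, so

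$$\theta\sigma_*^{\theta-1}\|G\|_F=2\tau\rho^{-2}\|X_*-X\|_F\le2\tau/\rho. \tag{4.7}$$

To bound $G$ from below, evaluate $\phi$ at $(X_*,y,z,\xi(X_*,y,z))$. By (4.3) and (4.4),

$$\phi=\sigma_*,\qquad \nabla_X\phi=G,\qquad\nabla_\xi\phi=0,$$

$$\nabla_y\phi=Yz-\sigma_*y=0,\qquad\nabla_z\phi=Y^Ty-\sigma_*z=0.$$

Theorem 4.1 gives $\|G\|_F\ge\sigma_*^{1-\theta}$. With (4.7) this yields $\tau\ge\theta\rho/2$, proving (4.5). □

The proof does not require $\sigma_r$ to be a simple singular value, nor does it require any knowledge of $r$.

## 5 Error bounds and stability.

Theorems 3.1 and 4.3 combine to give a bound in which the norms of the intermediate matrices no longer appear.

THEOREM 5.1. *For every program there is a constant $c$ such that, under* (M1) *and* (M2)*, if $X\in\Omega$ and $(N\kappa(X))^cu\le1$, then every rank decision is correct and*

$$\|\widehat F-F(X)\|_2\le(N\kappa(X))^cu.$$

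To deal with data in or near $\Sigma$ we perturb them at random. Estimating condition numbers through the volume of a tube around $\Sigma$ is the approach of Demmel [14] and of Bürgisser, Cucker and Lotz [8]. We use the following consequence of [3, Thm. 1.1]. Let $q\ne0$ be a real polynomial of degree at most $D$ in $\ell$ variables. In any ball of radius $s$, the points within distance $\rho$ of $\{q=0\}$ occupy a fraction at most $C_0\ell D\rho/s$ of the volume, where $C_0$ is an absolute constant.

LEMMA 5.2. *For such a $q$, and for $w$ uniformly distributed in any cube of side $2\delta$,*

$$\operatorname{Prob}\{\operatorname{dist}(w,\{q=0\})\le\rho\}\le 3C_0\ell^2D\rho/\delta.$$

PROOF. Integrate the bound for balls of radius $s=\delta/\ell$ over all centres in the concentric cube of side $2(\delta+s)$. Every ball of radius $s$ that meets the original cube is included. The ratio of the volumes of the two cubes is $(1+1/\ell)^\ell<3$. □

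Let $X^\circ$ be obtained from $X$ by adding independent random numbers, uniform on $[-\delta,\delta]$, to its independent entries. There are $\ell\le gN^2$ such entries, and the Frobenius distance between two sets of data is at least the Euclidean distance between their lists of independent entries.

THEOREM 5.3. *For every program there is a constant $c$ such that, if all $\|X_k\|_2\le1$, $0<\delta\le1/N$ and $t\ge2$, then*

$$\operatorname{Prob}\{\kappa(X^\circ)>t\}\le \frac{N^c}{\delta t}.$$

*The same bound holds for the probability that a given matrix of the program, evaluated at $X^\circ$, has a singular value in $(0,t^{-c})$.*

PROOF. Since $\|X_k^\circ\|_2\le2$, the first event implies $\operatorname{dist}(X^\circ,\Sigma)<1/t$. Lemmas 2.1, 2.2 and 5.2 bound the probability of this. For the second statement, append to the program a step that pseudo-inverts the given matrix, and apply the first statement and Theorem 4.3. □

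For $0<\epsilon\le1/2$ we define the *$\epsilon$-perturbed run* of a program as follows. Take $\delta=\epsilon/(2gN)$, store the independent entries of $X^\circ$ with absolute errors at most $4u$, and run the unchanged program on the stored data $\widetilde X=X+\Delta X$. Only $O(\log(1/u))$ random bits per entry are needed.

THEOREM 5.4. *For every program there is a constant $c$ with the following property. Assume* (M1) *and* (M2)*, and consider any dimensions for which $F$ is not identically zero on $\Omega$. Let $X$ be arbitrary subject to $\|X_k\|_2\le1$, and let $u\le(\epsilon/N)^c$. Then, with probability at least $1-\epsilon$, we have $X+\Delta X\in\Omega$ and the $\epsilon$-perturbed run returns*

$$\widehat F=F(X+\Delta X)+\Delta F,$$

$$\|\Delta X\|_F\le\epsilon,\qquad\|\Delta F\|_2\le\epsilon\,\|F(X+\Delta X)\|_2.$$

PROOF. For the purposes of the analysis, append the step $F^+$, and let $\Sigma$ and $\kappa$ refer to the longer program. Put $M=N/\epsilon$. By Theorem 5.3 there is a $c_1\ge1$ such that

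$$\operatorname{dist}(X^\circ,\Sigma)\ge2M^{-c_1}$$

with probability at least $1-\epsilon/2$. Storage moves the data by at most $4gNu$, which is below both $M^{-c_1}$ and $\epsilon/2$ if $c$ is large. On this event, therefore, $\|\Delta X\|_F\le\epsilon$ and $\kappa(\widetilde X)\le M^{c_1}$.

Theorems 5.1 and 4.3 now give

$$\|\widehat F-F(\widetilde X)\|_2\le M^{c_2}u,\qquad\|F(\widetilde X)^+\|_2\le M^{c_2}.$$

The matrix $F(\widetilde X)$ has its generic rank, which is positive, so $\|F(\widetilde X)\|_2\ge M^{-c_2}$. It remains to take $c\ge2c_2+1$. □

Suppose that the working precision has unit roundoff $u_0$ and that $N\le1/u_0$. We may then take $\epsilon=u_0$ and $u=u_0^{2c}$. Arithmetic on a fixed number of words thus gives a mixed error of at most $u_0$, with no dimension-dependent factor, at a constant multiple of the cost per operation.

We now return to the LSE problem.

COROLLARY 5.5. *Fix a program with inputs $A,B,b,d$, and assume* (M1) *and* (M2)*. Consider dimensions for which its exact output solves* (1.1) *for all well posed data in $\Omega$. Let $\|[A\ b]\|_2=\|[B\ d]\|_2=1$.*

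(a) *If $\Omega$ contains all well posed data, then for such data*

$$\|\widehat x-x\|_2\le(N/\sigma_{\rm LSE})^cu,$$

*provided that the right-hand side is at most* 1.

(b) *For arbitrary data, if $u\le(\epsilon/N)^c$, then with probability at least $1-\epsilon$ the $\epsilon$-perturbed run returns the exact solution of a well posed LSE problem whose data differ from $A,B,b,d$ by*

$$\|\Delta A\|_2,\ \|\Delta B\|_2\le4\epsilon,\qquad\|\Delta b\|_2,\ \|\Delta d\|_2\le\epsilon.$$

PROOF. In (a) we have $\operatorname{dist}(X,\Sigma)\ge\sigma_{\rm LSE}$ and $\sigma_{\rm LSE}\le1$, so Theorem 5.1 applies.

For (b), append for the analysis the pseudo-inverses of the two matrices in (1.2), so that all data in $\Omega$ are well posed. Theorem 5.4 gives $\widehat x=\widetilde x+e$, where $\widetilde x\ne0$ solves the problem with data $\widetilde A,\widetilde B,\widetilde b,\widetilde d$ and $\|e\|_2\le\epsilon\|\widetilde x\|_2$. Put

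$$W=\big(I+e\widetilde x^T/(\widetilde x^T\widetilde x)\big)^{-1}.$$

Then $W\widehat x=\widetilde x$ and $\|W-I\|_2\le2\epsilon$. So $\widehat x$ solves the well posed problem with data $\widetilde AW,\widetilde BW,\widetilde b,\widetilde d$. Finally, $\|\widetilde AW-A\|_2\le\epsilon+2\epsilon(1+\epsilon)\le4\epsilon$, and likewise for $B$. □

For the three methods of [11], the analysis given there is sharper, since it needs neither extra precision nor randomness. The elementary change of variables $W$, applied to [11, Thms. 3.1 and 3.4], also shows that those methods are normwise backward stable, a conclusion that [11, Thm. 3.2] stops short of.

Some relatives of (1.1), such as total least squares, end with an eigenvalue computation. Our last theorem covers the eigenvalues of any matrix formed by a program, and the backward error again falls on the original inputs. Products, quotients, Hamiltonian matrices and block companion matrices of fixed degree are included. The random grid in the proof is taken from [2]; see [16] for pencils.

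THEOREM 5.6. *Consider a program whose output has the same row and column labels, and assume* (M1) *and* (M2)*. Suppose that an $\epsilon$-perturbed run is followed by a routine that returns the eigenvalues of $\widehat F+E$, where $\|E\|_2\le N^{c_0}u\|\widehat F\|_2$. There is a constant $c$ such that, if all $\|X_k\|_2\le1$ and $u\le(\epsilon/N)^c$, the following holds with probability at least $1-\epsilon$. We have $\|\Delta X\|_F\le\epsilon$, and the computed eigenvalues can be paired with those of $F(X+\Delta X)$ so that the members of each pair differ by at most $\epsilon$.*

PROOF. Put $M=N/\epsilon$, $\widetilde F=F(\widetilde X)$ and $H=\widehat F+E-\widetilde F$. As in Theorem 5.4, $\|\Delta X\|_F\le\epsilon$, and with probability at least $1-\epsilon/2$ we have $\kappa(\widetilde X)\le M^{c_1}$. Then, for some $L=M^{c_2}\ge4$,

$$\|\widetilde F\|_2\le L-1,\qquad\|H\|_2\le Lu\le1.$$

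With $q$ and $F=P/\omega$ as in Lemmas 2.1 and 2.2, define

$$\widetilde q(X,s)=q\,\det(P\otimes I+I\otimes P-2s\omega I)\,\det\big((P\otimes I-I\otimes P)^2+4s^2\omega^2I\big).$$

The degree of this polynomial is at most a fixed power of $N$, and it is nonzero for $X\in\Omega$ and large $s$. It vanishes when $X\in\Sigma$. Since the spectrum of $F(X)$ is closed under conjugation, it also vanishes when $F(X)$ has an eigenvalue with real or imaginary part $s$.

Let $w$ be uniform on $[-\delta,\delta]$ and independent of $X^\circ$, and put $s_j=w+j\epsilon/2$ for integers $|j|\le3L/\epsilon$. Apply Lemma 5.2 to each point $(X^\circ,s_j)$, take a union bound and allow for the storage errors. With probability at least $1-\epsilon/2$, all the points $(\widetilde X,s_j)$ are at distance at least $M^{-c_3}$ from $\{\widetilde q=0\}$.

Now extend the program by two scalar inputs $s,t$ and by steps that form and pseudo-invert

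$$\begin{bmatrix}F-sI&tI\\-tI&F-sI\end{bmatrix}.$$

This matrix has full generic rank, and its singular values are those of $F-(s+it)I$, each taken twice. At every point of the new set $\Sigma$ we have $\widetilde q(X,s)=\widetilde q(X,t)=0$. Theorem 4.3 therefore gives

$$\|(\widetilde F-\lambda I)^{-1}\|_2\le M^{c_4}$$

whenever $|\lambda|\le L$ and the real or imaginary part of $\lambda$ is some $s_j$.

If $c$ is large then $\|H\|_2<M^{-c_4}$. As $\tau$ goes from 0 to 1, the eigenvalues of $\widetilde F+\tau H$ stay in the disc $|\lambda|\le L$ and never touch the grid. Each cell therefore keeps the same number of eigenvalues, and its diameter is less than $\epsilon$. □

## 6 Examples and limitations.

The exponents cannot be independent of the program. For a scalar input $x$, form $y=x^{2^k}$ by $k\ge2$ squarings and return

$$F=\big((1+y)-1\big)y^+.$$

Here $\Sigma=\{0\}$ and $F=1$ on $\Omega$. In binary floating point arithmetic with rounding to nearest, $\widehat F=0$ whenever the computed $y$ is smaller than $u$. At $x=1/2$ we have $N=\kappa=2$, and taking $u=2^{1-2^k}$ shows that Theorem 5.1 requires $c\ge(2^k-1)/2$. At any given precision the program fails for all sufficiently small $x$, so the perturbation in Theorem 5.4 cannot be omitted. With $x=0$ the perturbed run needs $u$ to be of order $\epsilon^{2^k}$ or smaller, so the extra precision cannot be omitted either.

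The restriction on the steps is also essential. Suppose that a program could extract the upper triangular part $T$ of an input. Let $J$ be the $N\times N$ nilpotent Jordan block, and consider any input within Frobenius distance $1/16$ of $I/8+3J/4$. Then $T$ is nonsingular, $|\det T|\le(3/16)^N$ and $\|T-3J/4\|_2\le3/16$. The $N-1$ largest singular values of $T$ are therefore at least $9/16$, and so

$$\|T^{-1}\|_2\ge3^N$$

on the whole ball. Theorem 4.3 and the singular value bound of Theorem 5.3 both fail for such a program.

Our proofs do not produce useful numerical values of $c$, and they do not determine which programs are stable in the working precision. For those questions an individual analysis such as [11] is still required. What such an analysis can reveal about a loop-free program is, however, now limited: the instability is never worse than a fixed power of $N\kappa$.
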